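# Strategic ranking: the price of drawing the lottery last

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic ranking, a school that randomizes admissions holds its lottery after applicants have exerted effort, so the effort of those who lose is of no use to it. We ask how much the school could gain by drawing earlier and making conditional offers. The worst-case factor is exactly $1+\sqrt2$. The upper bound comes from an explicit change of the ranking reward that needs no knowledge of skills or costs. For a selective school and regular costs, the same factor bounds the gain from every admissions procedure, including those with several rounds or random requirements. When cost is the $\gamma$-th power of score, with $\gamma\ge2$, the exact factor is $2^{1/\gamma}$. It falls to $(1+1/\gamma)^{1/\gamma}$ if the capacity constraint is removed.

## 1 INTRODUCTION

An institution that allocates places by lottery must decide when to draw. It can draw among candidates who have already earned their grades. It can also draw first and ask only the winners to earn them. The admission odds may be the same in both cases, but the incentives are not: a candidate holding an offer knows that the work will be rewarded.

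Our setting is the strategic ranking model of Liu, Garg and Borgs (2022). Applicants exert costly effort, are ranked by score, and are admitted with a probability $\lambda$ that depends on rank. The school has a fixed capacity and values only the scores of those it admits. Liu et al. study how randomization affects the school, the applicants and a disadvantaged group. Their lottery always comes last.

For a fixed $\lambda$, this order can be very costly. Suppose everyone above a cutoff is admitted with probability $\ell$, and cost is the $\gamma$-th power of score. Drawing before effort multiplies admitted scores by $\ell^{-1/\gamma}$, which is unbounded. However, a school that must draw last would choose a different $\lambda$. We ask: *how much is lost by drawing last, once the ranking reward is redesigned for it?* Our contributions are:

**First** (Section 3), we show that the worst-case factor is exactly $1+\sqrt2$. Given a policy $\lambda$ run with conditional offers, replace it by $\sqrt{\tau^2+2\tau\lambda}$, where $\tau=\sqrt2-1$, and reject from the bottom until capacity is restored. With the lottery drawn last, this policy retains a fraction $\tau$ of the school's utility, for all skill distributions and convex costs at once.

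**Second** (Section 3), we compare ranking policies with all incentive-compatible procedures. For regular costs and admission rates up to 41%, the factor is still $1+\sqrt2$. Without regularity, it is at most $2+\sqrt3$ for admission rates up to 26%.

**Third** (Section 4), we find the exact factor for each power cost with $\gamma\ge2$, with and without a capacity constraint. For the cost used in the figures of Liu et al. ($\gamma=4$), no procedure improves on the best ranking policy by more than 19%.

### 1.1 Related work

**Strategic classification and ranking** Braverman and Garg (2020) study randomized classifiers facing strategic agents. Liu et al. (2022) add competition and a capacity constraint, and show that a randomized policy can raise the school's own utility. We use their model and their equilibrium characterization.

**Economics: Contests and wasted effort** Drawing last is an all-pay format, and conditional offers are a winner-pays format. The closest result is due to Chawla, Hartline and Sivan (2012). For one prize, finitely many contestants and linear costs, they show that an all-pay contest is within a factor 2 of optimal procurement for regular skill distributions, and within a factor 4 in general. Their argument uses revenue equivalence to equate total output in the two formats. With convex costs, total output differs between the formats, and our lower bound shows that a factor 2 is unattainable in strategic ranking.

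For convex costs, Greenwald, Oyakawa and Syrgkanis (2017), Olszewski and Siegel (2020) and Zhang (2024) study total output, which also counts the losers' work. Li and Qiu (2023) compare all-pay mechanisms with mechanisms that coordinate effort, with the agents' welfare as the objective. Golrezaei, Hajiaghayi and Shin (2026) and Valvassori Bolgè (2026) characterize optimal rewards for broad classes of objectives, with effort preceding allocation. Naghizadeh and Wang (2026) compare revealed and hidden lotteries in school choice, where the information changes where students apply. We know of no earlier tight comparison for the winners' output under general convex costs.

**Techniques** We split utility into a base value per seat and an excess, as in proofs of the prophet inequality (Samuel-Cahn, 1984). We also use the information-rent reasoning of Myerson (1981). Our lower bounds adapt the equal-revenue distributions of auction theory.

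## 2 MODEL AND EQUILIBRIUM

### 2.1 Model

**Applicants** A unit mass of applicants has private ranks $\theta$, uniform on $[0,1]$. Skill $f(\theta)$ is continuous and strictly increasing, with $f(0)=0$. Effort $e\ge0$ gives score $g(e)f(\theta)$ and costs $p(e)$. Both $g$ and $p$ are continuous, strictly increasing, unbounded and zero at zero. The function $g$ is concave and $p$ is strictly convex. Admission is worth 1.

Write $C=p\circ g^{-1}$ and $h=C^{-1}$. An applicant of skill $s$ pays $C(v/s)$ for score $v$. The function $C$ is convex and $h$ is concave. We assume that $C$ is differentiable. A *power cost* is $C(y)=y^\gamma$ with $\gamma>1$.

**School** A *policy* $\lambda$ has levels $0\le\ell_0<\dots<\ell_{K-1}\le1$ on bands $[c_k,c_{k+1})$, where $0=c_0<\dots<c_K=1$. It fills a capacity $\rho\in(0,1)$, so $\int\lambda=\rho$. The number of levels is arbitrary. We write $s_k=f(c_k)$. The school's private utility is the total score of admitted applicants.

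**Timing** We consider three ways to run a policy.

- *Post-effort lottery.* Applicants earn scores, are ranked by them, and are admitted with probability $\lambda$. This is the model of Liu et al.
- *Conditional offers.* Applicants pledge scores, are ranked by their pledges, and receive offers with probability $\lambda$. An offer holder is admitted on earning the pledged score.
- *Personal cutoffs.* The lottery precedes every decision. Each applicant is told a score that secures admission. It equals $h(1)s_k$ with probability $\ell_k-\ell_{k-1}$, where $\ell_{-1}=0$, and is infinite with the remaining probability.

More elaborate procedures are covered by the following definition.

**Definition 1 (Mechanism).** A mechanism measurably assigns to each $\theta\in(0,1]$ the joint law of a score $V_\theta\ge0$ and a decision $Z_\theta\in\{0,1\}$. We require $\int\mathbb E Z_\theta\,d\theta=\rho$ and, for all $\theta,\theta'$,
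$$u(\theta):=\mathbb E\big[Z_\theta-C(V_\theta/f(\theta))\big]\ \ge\ \max\Big\{0,\ \mathbb E\big[Z_{\theta'}-C(V_{\theta'}/f(\theta))\big]\Big\}.$$
Its private utility is $\int\mathbb E[Z_\theta V_\theta]\,d\theta$.

An applicant can always stay out, or copy another applicant's messages and scores. Hence an equilibrium of any procedure based on messages and scores induces a mechanism, however many rounds it has.

### 2.2 Equilibria characterization

Under a post-effort lottery, the second price effort theorem of Liu et al. gives an equilibrium that is unique up to null sets. Under our assumptions, everyone in band $k$ receives reward $\ell_k$ and earns a common score $v_k$, where $v_0=0$ and
$$C(v_k/s_k)-C(v_{k-1}/s_k)=\ell_k-\ell_{k-1}. \tag{1}$$
Private utility is $\mathcal U^{\rm post}(\lambda)=\int\lambda v$.

Under conditional offers, an applicant joins a band by matching its pledge. Equivalently, the school posts a menu of pledges and offer probabilities.

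**Proposition 2.1 (Pledges).** *Define $w_0=0$ and*
$$\ell_k\big(1-C(w_k/s_k)\big)=\ell_{k-1}\big(1-C(w_{k-1}/s_k)\big). \tag{2}$$
*Then $w_{k-1}<w_k\le h(1)s_k$. It is an equilibrium for everyone in band $k$ to pledge $w_k$ and to honor the pledge on receiving an offer.*

We write $\mathcal U^{\rm off}(\lambda)=\int\lambda w$.

Under personal cutoffs, an applicant meets the cutoff exactly when doing so costs at most 1. This gives
$$\mathcal U^{\rm cut}(\lambda)=h(1)\sum_k(\ell_k-\ell_{k-1})\,s_k\,(1-c_k).$$

All three timings admit rank $\theta$ with probability $\lambda(\theta)$. Let $\mathsf{Post}$, $\mathsf{Offer}$ and $\mathsf{Cut}$ be the suprema of the three utilities over policies, and let $\mathsf{Opt}$ be the supremum over mechanisms. All proofs are in the appendix.

## 3 WELFARE ANALYSIS

**Conditional offers** Let $T:[0,1]\to[0,1]$ be concave and strictly increasing, with $T(0)>0$ and $T(1)=1$. Then $T(\ell)>\ell$ for $\ell<1$. So for each policy $\lambda$ there is a unique $t\in(0,1)$ such that
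$$\lambda^T(\theta)=T(\lambda(\theta))\,\mathbf 1\{\theta\ge t\}$$
fills the capacity. This policy has at most one more level than $\lambda$, and it does not depend on $f$, $g$ or $p$.

**Theorem 3.1 (Square-root rule).** *Let $\tau=\sqrt2-1$ and $T(\ell)=\sqrt{\tau^2+2\tau\ell}$. For all $f,g,p,\rho$ and every policy $\lambda$,*
$$\mathcal U^{\rm off}(\lambda)\le(1+\sqrt2)\,\mathcal U^{\rm post}(\lambda^T).$$
*Moreover, the supremum of $\mathsf{Offer}/\mathsf{Post}$ over all instances is exactly $1+\sqrt2$.*

Thus a school that knows the instance and optimizes freely has no better worst-case guarantee than one that applies the rule.

The constant reflects two uses for admission probability. A base probability $x$ induces marginal applicants to earn at least a fraction $x$ of the score they would earn for a sure seat. The remaining range, from $x$ to 1, makes stronger applicants compete. An increment at level $\ell$ elicits work that the school collects with probability about $\ell$, so this range yields a fraction $\int_x^1\ell\,d\ell$. The two fractions agree at $x=\tau$.

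**Arbitrary mechanisms** Call the cost *regular* if $yC'(y)$ is convex. This holds for positive combinations of powers, and whenever $C'$ is convex. It places no condition on the skill distribution.

**Theorem 3.2 (Ranking against all mechanisms).**

1. *If the cost is regular and $\rho\le\sqrt2-1$, then $\mathsf{Opt}\le(1+\sqrt2)\,\mathsf{Post}$. The constant is best possible.*
2. *For any cost, if $\rho\le2-\sqrt3$, then $\mathsf{Opt}\le(2+\sqrt3)\,\mathsf{Post}$.*

*Both bounds hold for every $\rho$ if the policy may leave seats empty.*

A general mechanism need not come with a policy that we could transform. The proof instead uses the fact that a high score demanded of one applicant gives a rent to all stronger applicants. These rents total at most 1, which leaves room to build a policy that tracks the mechanism's scores.

**Personal cutoffs** One might expect the earliest lottery to be the best. It can be far worse than the latest.

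**Proposition 3.3 (Drawing too early).** *Every policy satisfies $\mathcal U^{\rm cut}(\lambda)\le\mathcal U^{\rm off}(\lambda)$. For each power cost, $\mathsf{Post}/\mathsf{Cut}$ is unbounded over $f$ and $\rho$.*

An applicant with a personal cutoff faces a single target. A menu of targets lets applicants of very different skills each choose a demanding one.

## 4 POWER COSTS AND ENVIRONMENT DIFFERENCES

**Equilibria characterization** Let $C(y)=y^\gamma$, $\alpha=1/\gamma$ and $F=f^\gamma$. Define
$$P_\lambda(\theta)=\int_{(0,\theta]}F\,d\lambda=F(\theta)\lambda(\theta)-\int_0^\theta\lambda\,dF .$$
Equations (1) and (2) become $v^\gamma=P_\lambda$ and $\lambda w^\gamma=P_\lambda$. Therefore
$$\mathcal U^{\rm post}(\lambda)=\int\lambda P_\lambda^\alpha,\qquad \mathcal U^{\rm off}(\lambda)=\int\lambda^{1-\alpha}P_\lambda^\alpha. \tag{3}$$
The next statement follows from Myerson's payment identity.

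**Proposition 4.1 (Offers are optimal).** *For power costs, $\mathsf{Offer}=\mathsf{Opt}$. For a fixed policy, every applicant has the same welfare under conditional offers as under a post-effort lottery.*

Liu et al. model disadvantage by multiplying skill by a group-specific environment factor. This replaces $f$ by the quantile function of a mixture, so our results apply. For power costs, running a given policy with offers therefore changes neither their *welfare gap* nor their measure of *access*. The school's gain comes at the expense of the average score in the population, which falls from $\int P_\lambda^\alpha$ to $\int\lambda^{1-\alpha}P_\lambda^\alpha$.

**The role of capacity** Let $\Pi(\gamma)$ be the supremum of $\mathsf{Opt}/\mathsf{Post}$ over all $f$ and $\rho\in(0,1)$. Let $\Pi_0(\gamma)$ be the supremum over $f$ when the capacity constraint is dropped from both problems, as in classification.

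**Theorem 4.2 (Exact factors).**

1. *For $\gamma\ge2$, $\Pi(\gamma)=2^{1/\gamma}$. The rule $T(\ell)=(1+\ell)/2$ achieves this guarantee.*
2. *For $1<\gamma<2$, $2^{1/\gamma}\le\Pi(\gamma)\le(1+\sqrt2)^{1/\gamma}$. As $\gamma\downarrow1$, $\Pi(\gamma)\to1+\sqrt2$.*
3. *For every $\gamma>1$, $\Pi_0(\gamma)=(1+1/\gamma)^{1/\gamma}$.*

In particular, $\Pi_0(\gamma)<\Pi(\gamma)$ for every $\gamma$, and $\Pi_0$ stays below 2. Without a capacity constraint, the school can reduce waste by admitting more of those who worked. With one, each such admission displaces someone else.

## 5 DISCUSSION

A ranking policy needs no communication with applicants before they work. Our results show that this simplicity costs the school a bounded factor, provided the reward is designed for it. The extremal instances have small capacity and very skewed skills, and the loss can be much smaller elsewhere. The redesign changes who is admitted, so its guarantee concerns private utility and not access.

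Three questions remain. We have not determined $\Pi(\gamma)$ for $1<\gamma<2$. For irregular costs, we only place the best constant in Theorem 3.2 between $1+\sqrt2$ and $2+\sqrt3$. Finally, outside power costs, our comparison with arbitrary mechanisms does not cover a school that must fill a large capacity.

## References

- M. Braverman and S. Garg. The role of randomness and noise in strategic classification. *FORC*, 2020.
- S. Chawla, J. D. Hartline and B. Sivan. Optimal crowdsourcing contests. *SODA*, 2012. arXiv:1111.2893.
- N. Golrezaei, M. Hajiaghayi and S. Shin. Optimal contest beyond convexity. arXiv:2604.04844, 2026.
- A. Greenwald, T. Oyakawa and V. Syrgkanis. Simple vs optimal mechanisms in auctions with convex payments. arXiv:1702.06062, 2017.
- Y. Li and X. Qiu. Mechanism design under costly signaling: the value of non-coordination. arXiv:2302.09168, 2023.
- L. T. Liu, N. Garg and C. Borgs. Strategic ranking. *AISTATS*, 2022. arXiv:2109.08240.
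- R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.
- P. Naghizadeh and J. Wang. The double-edged sword of information: revealed versus hidden lotteries in school choice. arXiv:2609.34074, 2026.
- W. Olszewski and R. Siegel. Performance-maximizing large contests. *Theoretical Economics* 15, 2020.
- E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12, 1984.
- G. Valvassori Bolgè. Optimal large-contest design. arXiv:2601.19331, 2026.
- M. Zhang. Optimal contests with incomplete information and convex effort costs. *Theoretical Economics* 19, 2024.

## A Proofs for Section 2

We use two facts about any increasing convex function $C$. The slope of a chord does not decrease when either endpoint moves right. For $v\ge v'$, the difference $C(v/s)-C(v'/s)$ is non-increasing in $s$.

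**Proof of Proposition 2.1.** Inductively, $w_{k-1}\le h(1)s_{k-1}<h(1)s_k$, so $1-C(w_{k-1}/s_k)\in(0,1]$. Equation (2) multiplies this number by $\ell_{k-1}/\ell_k\in[0,1)$. Hence $w_{k-1}<w_k\le h(1)s_k$.

For skill $s$, the payoff from band $k$ minus the payoff from band $k-1$ is
$$(\ell_k-\ell_{k-1})\big(1-C(w_k/s)\big)-\ell_{k-1}\big(C(w_k/s)-C(w_{k-1}/s)\big).$$
This is non-decreasing in $s$ and vanishes at $s_k$. So band $k$ is best for $s\in[s_k,s_{k+1})$. Its payoff is at least that of band 0, which is non-negative, so honoring the pledge is optimal. ∎

## B Proofs for Section 3

All lower bounds are proved in Appendix D.

**Proof of Theorem 3.1, upper bound.** Since $\tau^2+2\tau=1$, we have $T(0)=\tau$ and $T(1)=1$. Let band $j$ contain $t$, and put $b=h(1)f(t)$. By Proposition 2.1, $w_k\le b$ for $k\le j$.

For $k\ge j$, let $T_k=T(\ell_k)$, and let $\tilde v_k$ be the score at level $T_k$ under $\lambda^T$. Define
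$$\bar w_k=\max(w_k,b),\qquad z_k=\frac{\tau\ell_k}{T_k}(\bar w_k-b),\qquad y_k=\tau b+z_k .$$
The ratio $\ell/T(\ell)$ is increasing and at most 1. So $y_k$ is non-decreasing in $k$, and $y_k\le\bar w_k$.

We claim that $\tilde v_k\ge y_k$ for all $k\ge j$. For $k=j$, concavity of $h$ gives $\tilde v_j=f(t)h(T_j)\ge\tau b=y_j$.

For $k>j$, write $D(v)=C(v/s_k)$, $\Delta\ell=\ell_k-\ell_{k-1}$ and $\Delta T=T_k-T_{k-1}$. By (1) and induction, it suffices to show
$$D(y_k)-D(y_{k-1})\le\Delta T. \tag{4}$$
We may assume $y_k>y_{k-1}$, which forces $\bar w_k=w_k$. Let $\sigma$ be the slope of the chord of $D$ over $[y_{k-1},y_k]$. Equation (2), comparison of chords and $D(y_{k-1})\ge0$ give
$$\begin{aligned}
\Delta\ell&=\ell_kD(w_k)-\ell_{k-1}D(w_{k-1})\\
&\ge\ell_{k-1}\big[D(\bar w_k)-D(\bar w_{k-1})\big]+\Delta\ell\,D(\bar w_k)\\
&\ge\sigma\big[\ell_{k-1}(\bar w_k-\bar w_{k-1})+\Delta\ell\,(\bar w_k-y_{k-1})\big]\\
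&=\sigma\big[\ell_k(\bar w_k-b)-\ell_{k-1}(\bar w_{k-1}-b)-\Delta\ell\,(y_{k-1}-b)\big].
\end{aligned}$$
We have $y_{k-1}-b\le z_{k-1}$ and
$$\tau\Delta\ell=\tfrac12(T_k^2-T_{k-1}^2)\le T_k\Delta T\le\Delta T.$$
Multiplying the previous chain by $\tau$ therefore yields
$$T_k\Delta T\ge\tau\Delta\ell\ge\sigma\big[T_kz_k-T_{k-1}z_{k-1}-\Delta T\,z_{k-1}\big]=\sigma T_k(y_k-y_{k-1}).$$
This is (4), and the claim follows.

The claim says that on $[t,1]$,
$$T(\lambda)\,\tilde v\ \ge\ \tau\big[b\,T(\lambda)+\lambda\,(w-b)_+\big]. \tag{5}$$
Integrate, using $\int_t^1T(\lambda)=\rho$ and $w\le b$ on $[0,t)$:
$$\mathcal U^{\rm post}(\lambda^T)\ge\tau\Big[b\rho+\int_0^1\lambda\,(w-b)\Big]=\tau\,\mathcal U^{\rm off}(\lambda).$$
Finally, $1/\tau=1+\sqrt2$. ∎

**Preparation for Theorem 3.2.** In part 1, put $B=C$. In part 2, put $B(y)=\int_0^yC(r)\,dr/r$. In both cases $B$ is increasing and convex, $B(0)=0$ and $B'\le C'$. Also, $J(y)=yB'(y)$ is non-negative, increasing and convex.

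Fix a mechanism, a number $b\ge0$ and the grid $\theta_i=i/n$. In the next lemma and the proof of Theorem 3.2, $s_i$ denotes $f(\theta_i)$. Define
$$\delta(\theta)=\mathbb E[Z_\theta(V_\theta-b)],\qquad d_i=\sup_{\theta\le\theta_i}\delta(\theta)_+,\qquad d_0=0.$$
Since $u(\theta)\ge0$, the expected cost conditional on admission is at most 1. Jensen's inequality gives
$$\delta(\theta)\le\big(h(1)f(\theta)-b\big)\,\mathbb EZ_\theta. \tag{6}$$

**Lemma B.1 (Rent budget).**
$$\sum_{i=1}^{n-1}\Big[B\Big(\frac{b+d_i}{s_i}\Big)-B\Big(\frac{b+d_{i-1}}{s_i}\Big)\Big]\le1 .$$

*Proof.* Take ranks $0<\eta_1<\dots<\eta_m$ whose values $\delta_j=\delta(\eta_j)$ are positive and increasing. Set $\delta_0=0$, $r_j=f(\eta_j)$ and $r_{m+1}=\infty$. The functions
$$\Phi_j(v)=B(v/r_j)-B(v/r_{j+1})=\int_{r_j}^{r_{j+1}}J(v/r)\,\frac{dr}r$$
are non-negative, increasing and convex.

Rank $\eta_{j+1}$ can imitate $\eta_j$, and $B'\le C'$. Hence $u(\eta_{j+1})-u(\eta_j)\ge\mathbb E\Phi_j(V_{\eta_j})$ for $j<m$. Also $1-u(\eta_m)\ge\mathbb E\Phi_m(V_{\eta_m})$ and $u(\eta_1)\ge0$. Summing gives $\sum_j\mathbb E\Phi_j(V_{\eta_j})\le1$.

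Now $\Phi_j(v)\ge\Phi_j(\max(v,b))-\Phi_j(b)$, and $\mathbb E\max(V_{\eta_j},b)\ge b+\delta_j$. By Jensen's inequality and regrouping,
$$1\ge\sum_j\big[\Phi_j(b+\delta_j)-\Phi_j(b)\big]=\sum_j\Big[B\Big(\frac{b+\delta_j}{r_j}\Big)-B\Big(\frac{b+\delta_{j-1}}{r_j}\Big)\Big].$$

Apply this with one rank $\eta\in(\theta_{i-1},\theta_i]$ for each $i$ such that $d_i>d_{i-1}$, chosen with $\delta(\eta)>d_{i-1}$. Replacing $f(\eta)$ by $s_i\ge f(\eta)$ can only decrease the corresponding term. Letting each $\delta(\eta)$ tend to $d_i$ proves the lemma. ∎

**Proof of Theorem 3.2, upper bounds.** Let $x=\sqrt2-1$ in part 1 and $x=2-\sqrt3$ in part 2. For $t\in[0,1]$, set $b=f(t)h(x)/x$. By concavity, $b\ge h(1)f(t)$. So (6) gives $d_i=0$ whenever $\theta_i\le t$.

*Construction.* Start from $(\ell_0,v_0)=(x,xb)$. For $i=1,\dots,n-1$ and $v\ge v_{i-1}$, put
$$L(v)=\ell_{i-1}+C(v/s_i)-C(v_{i-1}/s_i),\qquad d(v)=L(v)\,(v-xb)/x .$$
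The function $d$ is continuous, strictly increasing and unbounded, and $d(v_{i-1})=d_{i-1}$. Let $v_i$ solve $d(v_i)=d_i$, and let $\ell_i=L(v_i)$. Then
$$\ell_iv_i=x\,(b\,\ell_i+d_i). \tag{7}$$

*The levels are at most 1.* On $[v_{i-1},v_i]$ we have
$$L\ge x,\qquad L'=C'(v/s_i)/s_i,\qquad d'\ge L/x,\qquad v=xb+xd/L.$$

In part 1, $v\le b+d$, so
$$LL'\le x\,\frac{\mathrm d}{\mathrm dv}B\Big(\frac{b+d(v)}{s_i}\Big).$$
Integrate, sum over $i$ and apply Lemma B.1. This gives $\int_x^{\ell_{n-1}}L\,\mathrm dL\le x$. Since $(1-x^2)/2=x$, we conclude that $\ell_{n-1}\le1$.

In part 2, put $\mu(L)=x/\min(L,1)\le1$, so that $v\le\mu\,(b+d)$. By convexity,
$$B'(y)=\frac{C(y)}y\ge\frac{C(y)-C(\mu y)}y\ge(1-\mu)\,C'(\mu y).$$
Hence the same differential inequality holds with $(1-\mu(L))LL'$ on the left. It gives $\int_x^{\ell_{n-1}}(1-\mu(L))L\,\mathrm dL\le x$. The integrand is positive for $L>x$, and its integral over $[x,1]$ is $(1-x)^2/2=x$. Again $\ell_{n-1}\le1$.

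*Filling the capacity.* Let $\lambda_t$ equal 0 on $[0,t)$ and $\ell_i$ on $[\theta_i,\theta_{i+1})\cap[t,1]$, merging equal levels. Its first positive level is $x$, which starts at $t$ and has score $f(t)h(x)=xb$. By (1), its later scores are the $v_i$.

Each $d_i$ is 1-Lipschitz in $b$. Thus the $\ell_i$, and hence $\int\lambda_t$, are continuous in $t$. The integral is at least $x$ at $t=0$ and equals 0 at $t=1$. If $\rho\le x$, some $t$ fills the capacity exactly. For that $t$, equation (7) gives
$$\mathcal U^{\rm post}(\lambda_t)=x\Big[b\rho+\frac1n\sum_{i=1}^{n-1}d_i\Big].$$
The mechanism's utility is
$$b\rho+\int\delta\ \le\ b\rho+\frac1n\sum_{i=1}^{n-1}d_i+\frac{h(1)f(1)}n .$$
Letting $n\to\infty$ gives $\mathsf{Opt}\le\mathsf{Post}/x$, as required.

If $\rho>x$ and no $t$ fills the capacity, take $t=0$. This policy leaves seats empty. Since $b=0$, both displays remain valid. ∎

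**Proof of Proposition 3.3, first claim.** Rewrite (2) as
$$C(w_k/s_k)=\frac{\ell_k-\ell_{k-1}}{\ell_k}\cdot1+\frac{\ell_{k-1}}{\ell_k}\,C(w_{k-1}/s_k).$$
Applying the concave function $h$ gives $\ell_kw_k\ge\ell_{k-1}w_{k-1}+(\ell_k-\ell_{k-1})h(1)s_k$. Sum up to each band and integrate over ranks. ∎

## C Proofs for Section 4

**Proof of Proposition 4.1.** Under either timing, an applicant's welfare is $\lambda-P_\lambda/F$.

In any mechanism, let $a(\theta)=\mathbb EZ_\theta$. After multiplication by $F(\theta)$, the incentive constraints are those of an auction with value $F(\theta)$, allocation $a(\theta)$ and payment $\mathbb EV_\theta^\gamma$. By Myerson (1981), they imply that $a$ is non-decreasing and
$$F(\theta)u(\theta)-F(\theta')u(\theta')=\int_{\theta'}^\theta a\,dF.$$
Using $u(\theta')\ge0$ and letting $\theta'\downarrow0$, we get $\mathbb EV_\theta^\gamma\le F(\theta)a(\theta)-\int_0^\theta a\,dF=:P_a(\theta)$. Hölder's inequality then gives $\mathbb E[Z_\theta V_\theta]\le a^{1-\alpha}P_a^\alpha$.

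Average $a$ over each interval $\{j/n\le a<(j+1)/n\}$. This produces policies $\lambda_n$ with the same number of seats and $|\lambda_n-a|\le1/n$ almost everywhere. By (3) and bounded convergence, $\mathcal U^{\rm off}(\lambda_n)\to\int a^{1-\alpha}P_a^\alpha$. Hence $\mathsf{Offer}=\mathsf{Opt}$, with or without a capacity constraint. ∎

**Proof of Theorem 4.2, upper bounds.** By Proposition 4.1, it suffices to bound $\mathcal U^{\rm off}(\lambda)$ for each policy $\lambda$. Write $P=P_\lambda$, $T=T(\lambda)$ and $\tilde P=P_{\lambda^T}$. Pledges below $t$ are at most $f(t)$, and $\int_0^t\lambda=\int_t^1(T-\lambda)$. Thus
$$\mathcal U^{\rm off}(\lambda)\le\int_t^1S,\qquad S:=\lambda^{1-\alpha}P^\alpha+(T-\lambda)F(t)^\alpha. \tag{8}$$

*Part 1.* Take $T=(1+\lambda)/2$. Since $P(t)\le F(t)\lambda(t)$, on $[t,1]$ we have
$$\tilde P=F(t)\,\frac{1+\lambda(t)}2+\frac{P-P(t)}2\ \ge\ \frac{F(t)+P}2 .$$
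Let $r=1/(1-\alpha)$, which lies in $(1,2]$. The function $\varphi(\ell)=\big(\frac{1+\ell}2\big)^r-\big(\frac{1-\ell}2\big)^r$ is concave on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. Hence $\varphi(\ell)\ge\ell$, that is, $\lambda+(T-\lambda)^r\le T^r$. By Hölder's inequality,
$$S\le\big(\lambda+(T-\lambda)^r\big)^{1/r}\big(P+F(t)\big)^\alpha\le2^\alpha\,T\tilde P^\alpha .$$
Integrate and use (3) and (8).

*Part 2.* Take the square-root rule. The proof of (5) uses only convexity of the cost, so it applies to linear cost with skill function $F$. There the scores are $\tilde P$ and the pledges satisfy $\lambda w=P$. This gives $T\tilde P\ge\tau\,[P+(T-\lambda)F(t)]$. By Hölder's inequality,
$$S\le T^{1-\alpha}\big(P+(T-\lambda)F(t)\big)^\alpha\le\tau^{-\alpha}\,T\tilde P^\alpha .$$

*Part 3.* Let $\kappa=\gamma/(\gamma+1)$ and use the policy $\lambda^\kappa$. Wherever $\lambda>0$, concavity gives $P_{\lambda^\kappa}\ge\kappa\lambda^{\kappa-1}P$. Since $\kappa+\alpha(\kappa-1)=1-\alpha$,
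$$\lambda^\kappa P_{\lambda^\kappa}^\alpha\ge\kappa^\alpha\lambda^{1-\alpha}P^\alpha .$$
Integrating gives the factor $\kappa^{-\alpha}=(1+1/\gamma)^{1/\gamma}$. ∎

## D Proofs of the lower bounds

One family of instances gives all the remaining claims. Fix a power cost, an integer $n\ge1$, and numbers $A>0$ and $M>\max(A,1)$. Put $q_0=1$, $q_j=\rho M^{-j}$ for $1\le j\le n$, and $q_{n+1}=0$. *Block $j$* is the rank interval $[1-q_j,1-q_{j+1})$.

Let $f^\circ$ equal $A$ on block 0 and $M^j$ on block $j\ge1$. For small $\varepsilon>0$, choose a continuous, strictly increasing $f\le f^\circ$ with $f(0)=0$. We require $f\ge(1-\varepsilon)f^\circ$ except on an initial interval of length $\varepsilon$ in each block.

**An upper bound for post-effort lotteries.** Take any policy using at most $\rho$ seats. Let $a_j$ be its largest level on block $j$, and let $\Delta_j=a_j-a_{j-1}$. By subadditivity of $y\mapsto y^\alpha$, scores in block $i$ are at most
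$$Aa_0^\alpha+\sum_{1\le j\le i}M^j\Delta_j^\alpha.$$
Blocks $j$ and above hold at most $q_ja_j+q_{j+1}$ seats. Therefore
$$\mathcal U^{\rm post}/\rho\le Aa_0^\alpha+\sum_{j=1}^na_j\Delta_j^\alpha+n/M. \tag{9}$$
Write $a_j=a_{j-1}+\Delta_j$. Hölder's inequality and a lower Riemann sum give
$$\sum_ja_j\Delta_j^\alpha\le1+\sum_j\big(a_{j-1}^\gamma\Delta_j\big)^\alpha\le1+n^{1-\alpha}\Big(\frac{1-a_0^{\gamma+1}}{\gamma+1}\Big)^\alpha. \tag{10}$$

**A test policy.** Now choose any $0=a_0<a_1<\dots<a_n=1$, again with increments $\Delta_j$. Reject the ranks in $[0,\varepsilon)$. For $j\ge1$, start level $a_j$ at distance $\varepsilon$ into block $j$. Give the remaining band the level that fills the capacity.

Let $\varepsilon\to0$, then $M\to\infty$, then $\rho\to0$. The filling level is asymptotic to $\rho$, so it is eventually below $a_1$. Its band holds a fraction of the seats tending to 1, and its pledge tends to $A$. The band with level $a_j$ has mass $(1-o(1))\rho M^{-j}$, and on it $P_\lambda\ge(1-o(1))M^{j\gamma}\Delta_j$. By (3),
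$$\frac{\mathsf{Offer}}\rho\ge A+\sum_ja_j^{1-\alpha}\Delta_j^\alpha-o(1),\qquad \frac{\mathsf{Post}}\rho\ge\sum_ja_j\Delta_j^\alpha-o(1). \tag{11}$$

**The factor $2^{1/\gamma}$.** Take $n=A=1$. By (11), $\mathsf{Offer}/\rho\ge2-o(1)$. By (9),
$$\mathsf{Post}/\rho\le\max_{0\le a\le1}\{a^\alpha+(1-a)^\alpha\}+o(1)=2^{1-\alpha}+o(1).$$
Hence $\Pi(\gamma)\ge2^\alpha$ for all $\gamma>1$.

**The factor $1+\sqrt2$.** Take $A=\tau n^{1-\alpha}$, and use the test levels $a_j=(j/n)^\alpha$. Then $\gamma a_j^{\gamma-1}\Delta_j\ge a_j^\gamma-a_{j-1}^\gamma=1/n$, so
$$\sum_ja_j^{1-\alpha}\Delta_j^\alpha\ge\gamma^{-\alpha}n^{1-\alpha}. \tag{12}$$
Combine (9)–(12) and let $n\to\infty$:
$$\sup_{f,\rho}\frac{\mathsf{Offer}}{\mathsf{Post}}\ \ge\ \frac{\tau+\gamma^{-\alpha}}{\max_{0\le a\le1}\Big\{\tau a^\alpha+\big(\frac{1-a^{\gamma+1}}{\gamma+1}\big)^\alpha\Big\}} .$$
As $\gamma\downarrow1$, the expression in braces converges uniformly to $\tau a+(1-a^2)/2$, whose maximum is $(1+\tau^2)/2=1-\tau$. The bound therefore tends to
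$$\frac{1+\tau}{1-\tau}=1+\sqrt2.$$
These instances have regular costs and arbitrarily small $\rho$. This completes Theorem 3.1, Theorem 3.2 and the first two parts of Theorem 4.2.

**No capacity constraint.** Build the instance with $\rho=A=1$, so that (9) applies to every policy. Use the test levels $a_j=(j/n)^\alpha$, and reject everyone below level $a_1$. Let $\varepsilon\to0$, then $M\to\infty$, then $n\to\infty$. By (3), (9), (10) and (12),
$$\Pi_0(\gamma)\ge\frac{\gamma^{-\alpha}}{(\gamma+1)^{-\alpha}}=(1+1/\gamma)^{1/\gamma}.$$
This completes Theorem 4.2.

**Personal cutoffs.** Take $A=1$. Then $(1-\theta)f(\theta)\le(1-\theta)+\rho$ for all $\theta$. Every policy satisfies $\sum_k(\ell_k-\ell_{k-1})(1-c_k)=\rho$, so $\mathsf{Cut}\le2\rho$. With test levels $a_j=j/n$, (11) gives $\mathsf{Post}/\rho\ge n^{1-\alpha}/2-o(1)$. This is unbounded in $n$, which completes Proposition 3.3. ∎
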